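# A SHORT PROOF THAT A BOUNDED PERFORMANCE LP IMPLIES COPOSITIVITY AND STABILITY OF NON-IDLING RE-ENTRANT LINES

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider open re-entrant lines with Poisson arrivals, exponential services, and load less than one at every machine. A theorem of Kumar and Meyn concerns the Performance LP for the class of all stationary non-idling policies. If this program is bounded, then every feasible solution of its dual, the Drift LP, is a copositive matrix, and every such policy has a geometrically converging exponential moment.

We give a short proof. Copositivity follows by evaluating the dual constraints at a minimizer of the quadratic form over the simplex, for one explicit allocation of the machines. This step uses no Markov chain or fluid trajectory, and it gives a sharp lower bound on the form. The remaining steps are standard, and are proved in full from linear programming duality and elementary estimates.

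One detail of the original statement needs correction. In the convergence bound, the exponent attached to the initial condition must in general exceed the exponent of the moment. An example with one machine shows this.

## 1 Introduction

In a queueing network whose parts revisit machines, spare capacity at every machine does not guarantee stability, and steady-state distributions are seldom available in closed form. Linear programming offers a way to study such systems. Bertsimas, Paschalidis and Tsitsiklis [1], and Kumar and Kumar [2], used it to bound the mean number of parts in a stable network. Kumar and Meyn [3] used it to search for quadratic Lyapunov functions.

In [4], Kumar and Meyn showed that these two approaches are dual. Their main result, Theorem 12 of [4], starts from the boundedness of the Performance LP for all stationary non-idling policies. It concludes that every dual feasible matrix $Q$ is copositive, and that all these policies have a geometrically converging exponential moment.

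The difficulty is the copositivity, since the dual constraints put no sign restriction on $Q$. The proof in [4] reaches it in five stages. A hitting time estimate shows that a finite first moment implies the constraints of the Performance LP. One stable non-idling policy is constructed by comparison with queues in tandem. Stability is transferred to every other policy by splicing policies and taking a weak limit. An instability criterion is proved by optional sampling. Finally, this criterion is applied to a perturbed, irreducible policy, which rules out a non-copositive $Q$.

Here these five stages, namely Theorems 1–4, 9 and 10 of [4], are replaced by an explicit feasible point and one inequality. The results are as follows. All of them assume the Markovian model of Section 2, with every load less than one.

- (i) The Performance LP always has an explicit feasible point. It is therefore bounded exactly when the Drift LP is feasible (Theorem 1).
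- (ii) Every feasible solution of the Drift LP is strictly copositive, with an explicit constant (Theorem 2). This is the new step.
- (iii) If the Performance LP is bounded, all stationary non-idling policies have a geometrically converging exponential moment, with constants that do not depend on the policy (Theorem 4). The performance bounds, which were an ingredient of the original proof, are obtained afterwards (Theorem 5).
- (iv) The statement in [4] uses the same weight $e^{\epsilon|x|}$ for the test function and for the initial condition. Read literally, this is false (Theorem 6). We prove the statement for the weight $\exp(t\sqrt{x^TQx})$, which is the weight that the argument of [4] supplies. The test functions bounded by $e^{\epsilon|x|}$ are all covered, and only the dependence on the initial condition changes.

Several ingredients are borrowed. The two programs and their duality are from [1]–[4]; see also the book of Meyn [5]. The passage from a copositive form to an exponential moment follows [3], and uses the exponential estimate familiar from Hajek [6]. Theorem 3 is a standard ergodic theorem, see Meyn and Tweedie [7], and we include the proof of Hairer and Mattingly [8] to keep the paper self-contained. Deducing the sign of a Lyapunov function by examining its minimum is also a known device; a recent use in hydrodynamics is in [9].

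Copositive forms also serve as Lyapunov functions for fluid networks, as in Chen [10]. One could obtain the sign of $Q$ by integrating its drift along a non-idling fluid trajectory that empties. This requires the existence of such a trajectory from each state, as provided for instance by the results of Dai and Weiss [11]. The argument of Section 4 needs only one allocation at one point, and we are not aware of an earlier use of it for this theorem.

## 2 The Re-Entrant Line and Its Allocations

Parts enter buffer $b_1$ in a Poisson stream of rate $\lambda>0$, pass through $b_1,\dots,b_L$ in order, and leave. Buffer $b_i$ is attended by machine $\sigma(i)\in\{1,\dots,S\}$, and its service times are exponential with rate $\mu_i$. All these times are independent, and machines may preempt service and divide their effort. Time is scaled so that $\lambda+\sum_{i=1}^L\mu_i=1$. With $a_i:=\lambda/\mu_i$, the standing assumption, as in [4], is

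$$\rho_\sigma:=\sum_{\{i:\sigma(i)=\sigma\}}a_i<1\quad\text{for every machine }\sigma. \tag{1}$$

An *allocation* is a vector $w\in\mathbb R_+^L$ with $\sum_{\{i:\sigma(i)=\sigma\}}w_i\le1$ for every $\sigma$. Let $A_j$ be the set of allocations that use all the capacity of machine $\sigma(j)$. A *stationary non-idling policy* assigns to each state $x\in\mathbb Z_+^L$ an allocation $w(x)$, with $w_j(x)=0$ if $x_j=0$, and $w(x)\in A_j$ if $x_j>0$.

Let $e_1,\dots,e_L$ be the unit vectors. The possible jumps of the state are

$$d_0:=e_1,\qquad d_i:=e_{i+1}-e_i\quad(1\le i<L),\qquad d_L:=-e_L.$$

Set $\mu_0:=\lambda$ and $w_0:=1$. The uniformized chain $\{X_n\}$ moves from $x$ to $x+d_i$ with probability $\mu_iw_i(x)$, for $0\le i\le L$, and otherwise stays at $x$. We write $P$ for its transition matrix, and $|x|$ for the $\ell_1$-norm.

Since $\sum_{i=0}^Ld_i=0$, the mean jump under an allocation $w$ is

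$$v(w):=\sum_{i=0}^L\mu_iw_id_i=\sum_{i=1}^L\mu_i(w_i-a_i)\,d_i. \tag{2}$$

For a symmetric matrix $Q$ and $g(x):=x^TQx$, expanding the square gives

$$Pg(x)-g(x)=2x^TQ\,v(w(x))+\sum_{i=0}^L\mu_iw_i(x)\,d_i^TQd_i. \tag{3}$$

The matrix $Q$ is *copositive* if $g\ge0$ on $\mathbb R_+^L$, and *strictly copositive* if $g>0$ on $\mathbb R_+^L\setminus\{0\}$.

## 3 From Bounded Performance to Negative Drift: The Two Linear Programs

The variables of the Performance LP are $\bar x_j$ and $z_{ij}$, for $1\le i,j\le L$. They stand for the steady-state means of $x_j$ and $w_ix_j$. Let $M$ be the matrix whose $j$-th column is $\lambda\bar x_jd_0+\sum_{i=1}^L\mu_iz_{ij}d_i$. Let $D:=\lambda\sum_{i=0}^Ld_id_i^T$, the tridiagonal matrix with $2\lambda$ on the diagonal and $-\lambda$ next to it.

The *Performance LP* maximizes $\sum_j\bar x_j$ subject to

$$M+M^T+D=0, \tag{4}$$

$$z_{ij}\ge0,\qquad\sum_{\{i:\sigma(i)=\sigma\}}z_{ij}\le\bar x_j\ \text{ for all }j,\sigma,\text{ with equality if }\sigma=\sigma(j). \tag{5}$$

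Entry by entry, (4) is the system (3)–(8) of [4], while (5) collects its constraints (9), (10) and (14).

The *Drift LP* minimizes $\frac12\operatorname{tr}(QD)$ over symmetric matrices $Q=[q_{ij}]$, subject to

$$(Qv(w))_j\le-1\quad\text{for all }j\text{ and all }w\in A_j. \tag{6}$$

Maximizing over $A_j$ one machine at a time, with $q_{L+1,j}:=0$, turns (6) into

$$\lambda q_{1j}+\max_{\{i:\sigma(i)=\sigma(j)\}}\mu_i(q_{i+1,j}-q_{ij})+\sum_{\sigma\ne\sigma(j)}\Big[\max_{\{i:\sigma(i)=\sigma\}}\mu_i(q_{i+1,j}-q_{ij})\Big]^+\le-1.$$

So this is the program (19)–(21) of [4].

Now (5) says precisely that, for each $j$, we have $\bar x_j\ge0$ and $(z_{1j},\dots,z_{Lj})^T=\bar x_jw^j$ for some $w^j\in A_j$. The $j$-th column of $M$ is then $\bar x_jv(w^j)$. This has two consequences.

First, the Performance LP is feasible. Take

$$w^j=a+(1-\rho_{\sigma(j)})e_j,\qquad\bar x_j=\frac{a_j}{1-\rho_{\sigma(j)}}.$$

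By (2), the $j$-th column of $M$ is $\lambda d_j$, and so (4) holds.

Second, attaching a symmetric multiplier $Q/2$ to (4) gives the Lagrangian

$$\sum_j\bar x_j+\tfrac12\operatorname{tr}\big(Q(M+M^T+D)\big)=\tfrac12\operatorname{tr}(QD)+\sum_j\bar x_j\big[1+(Qv(w^j))_j\big].$$

Its supremum over the polyhedron (5) is $\frac12\operatorname{tr}(QD)$ if (6) holds, and $+\infty$ otherwise. Hence the Drift LP is the dual program. The duality theorem of linear programming states that a feasible program is bounded if and only if its dual is feasible, and that the two values then agree. This proves our first result.

**Theorem 1** *Under (1), the Performance LP is feasible. It is bounded if and only if the Drift LP is feasible, and in that case the two programs have the same value.*

## 4 From Negative Drift to Copositivity: The Minimum over the Simplex

By (2), the allocation $a$ has zero mean jump, and effort beyond $a$ pushes mass down the line. At a minimizer of $x^TQx$ over the simplex, moving mass from one buffer to another cannot decrease the form to first order. The decrease required by (6) must therefore come from mass leaving the system, and this determines the sign of the minimum.

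**Theorem 2** *Under (1), every symmetric $Q$ satisfying (6) is strictly copositive. More precisely,*

$$x^TQx\ \ge\ \frac{|x|^2}{\mu_L(1-\rho_{\sigma(L)})}\quad\text{for all }x\in\mathbb R_+^L. \tag{7}$$

**Proof.** Let $x$ minimize $x^TQx$ over $\{x\ge0:|x|=1\}$. Put $y:=Qx$, and let $m:=x^Ty$ be the minimum. If $x_i>0$, then $e_j-e_i$ is a feasible direction at $x$, so $y_j\ge y_i$ for every $j$. Hence

$$y_j\ge m\ \text{ for all }j,\qquad y_i=m\ \text{ whenever }x_i>0. \tag{8}$$

Start from the allocation $a$. At each machine $\sigma$ that has a buffer with $x_i>0$, give the spare capacity $1-\rho_\sigma$ to one such buffer. The resulting allocation $w=a+s$ lies in $A_j$ whenever $x_j>0$. Also $s\ge0$, and $s_i=0$ whenever $x_i=0$. Using (6), (2) and (8) in turn,

$$-1\ \ge\ x^TQv(w)\ =\ \sum_{i<L}\mu_is_i(y_{i+1}-y_i)-\mu_Ls_Ly_L\ \ge\ -\mu_Ls_Lm.$$

Thus $\mu_Ls_Lm\ge1$. Since $0\le s_L\le1-\rho_{\sigma(L)}$, this gives (7) on the simplex, and by homogeneity on the orthant. $\square$

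The allocation $w$ may give effort to empty buffers, so it need not be an action of any policy. This does not matter, because (6) holds on all of $A_j$.

## 5 From Copositivity to Geometric Convergence

This section is standard, and its content is also needed in the original proof. Fix a solution $Q$ of (6) and a stationary non-idling policy. Put

$$W(x):=\sqrt{x^TQx},\qquad\alpha:=\big(\mu_L(1-\rho_{\sigma(L)})\big)^{-1/2},\qquad\beta:=\max_{i,j}|q_{ij}|^{1/2}.$$

By Theorem 2,

$$\alpha|x|\le W(x)\le\beta|x|. \tag{9}$$

Let $x'$ be the state that follows $x$, and let $\Delta:=W(x')-W(x)$. Since $|x'-x|\le2$, whenever $x'\ne x$ we have

$$|\Delta|=\frac{|(x'-x)^TQ(x'+x)|}{W(x')+W(x)}\le\frac{2\beta^2}{\alpha}=:K.$$

Since the policy is non-idling, (6) gives $x^TQv(w(x))\le-|x|$. So by (3),

$$2W(x)\,E\Delta\ \le\ E[W(x')^2-W(x)^2]\ \le\ -2|x|+4\beta^2.$$

Therefore $E\Delta\le-1/(2\beta)$ when $|x|\ge4\beta^2$.

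Let $0<t\le t_0:=\min\{1/K,\,1/(4\beta K^2)\}$. Using $e^u\le1+u+u^2$ for $|u|\le1$, we get, for $|x|\ge4\beta^2$,

$$Ee^{t\Delta}\le1-\frac t{2\beta}+t^2K^2\le1-\frac t{4\beta}=:\theta\in(0,1).$$

At all other states $W(x')\le4\beta^3+K$. With $V:=e^{tW}$ and $b:=e^{t(4\beta^3+K)}$, it follows that

$$PV\le\theta V+b. \tag{10}$$

We also need a bound on the probability of emptying. Let $\mu_*:=\min_{1\le i\le L}\mu_i$. At a nonzero state, a service is completed with probability at least $\mu_*$. At the origin, the chain stays put with probability $1-\lambda\ge\mu_*$. The parts present in state $x$ need at most $L|x|$ services in total. Hence

$$P^N(x,0)\ge\mu_*^N\quad\text{whenever }N\ge L|x|. \tag{11}$$

The bounds (10) and (11) are what is required by the following form of Harris' theorem. Its proof is that of [8], specialized to a countable state space.

**Theorem 3** *Let $P$ be a transition matrix on a countable set with a distinguished state $0$. Let $V\ge1$ satisfy (10), with $0<\theta<1$ and $b>0$. Suppose that for some $N\ge1$ and $p>0$,*

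$$P^N(x,0)\ge p\quad\text{whenever }V(x)\le R:=4b/(1-\theta)^2.$$

*Then $P$ has a unique invariant distribution $\pi$, and $\pi(V)<\infty$. Moreover, there are $r>1$ and $C<\infty$, depending only on $\theta,b,N,p$, such that*

$$\sum_{n=0}^\infty r^n\,|P^nf(x)-\pi(f)|\le CV(x)\quad\text{for all }x\text{ and all }|f|\le V. \tag{12}$$

**Proof.** Put $B:=b/(1-\theta)$, so that $P^nV\le\theta^nV+B$. Let $H:=B/p$ and $\gamma:=(1+\theta)/2$. Give signed measures the norm $\|\nu\|:=\sum_x(H+V(x))|\nu(x)|$, and let $\delta_x$ be the unit mass at $x$.

For $x\ne y$, write $u:=V(x)+V(y)$. Then

$$\|(\delta_x-\delta_y)P^N\|\le2H+\theta u+2B-2H\min\{P^N(x,0),P^N(y,0)\}\le2H+\gamma u.$$

Indeed, if $u\le R$ the subtracted term is at least $2B$, while if $u>R$ then $2B\le(\gamma-\theta)u$. Since $u\ge2$, the right side is at most $\kappa(2H+u)=\kappa\|\delta_x-\delta_y\|$, where $\kappa:=(H+\gamma)/(H+1)<1$.

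A nonzero $\nu$ of finite norm and total mass zero is the sum over $x,y$ of the measures $\nu^+(x)\nu^-(y)(\delta_x-\delta_y)/\sum_z\nu^+(z)$, whose norms add up to $\|\nu\|$. Hence $\|\nu P^N\|\le\kappa\|\nu\|$. Every power of $P$ has operator norm at most $1+B$, so

$$\|\nu P^n\|\le(1+B)\,\kappa^{\lfloor n/N\rfloor}\|\nu\|.$$

Taking $\nu=\delta_0P-\delta_0$ shows that $\delta_0P^n$ converges in norm. Its limit $\pi$ is invariant, and $\pi(V)\le B$. Taking $\nu=\delta_x-\pi$, whose norm is at most $(2H+B+1)V(x)$, gives (12) for any $1<r<\kappa^{-1/N}$. Convergence from every $x$ implies that $\pi$ is unique. $\square$

## 6 Stability and Performance of Every Stationary Non-Idling Policy

Suppose that the Performance LP is bounded. Theorem 1 provides a feasible $Q$, and Theorem 2 shows that every feasible $Q$ is strictly copositive. For any such $Q$, the function $V=e^{tW}$ satisfies (10). By (9), the set $\{V\le R\}$ is finite, so (11) provides the $N$ and $p$ of Theorem 3. None of $\theta,b,N,p$ depends on the policy. The main theorem is now proved.

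**Theorem 4** *Assume (1), and suppose that the Performance LP for the class of all stationary non-idling policies is bounded.*

*(i) The Drift LP is feasible. Each of its feasible solutions $Q$ is strictly copositive, and satisfies (7).*

*(ii) Fix such a $Q$ and $0<t\le t_0$, and let $V(x)=\exp(t\sqrt{x^TQx})$. Under every stationary non-idling policy the chain is $V$-uniformly ergodic. That is, it has a unique invariant distribution $\pi$, with $\pi(V)<\infty$, and (12) holds on all of $\mathbb Z_+^L$. The constants $r>1$ and $C$ can be chosen independently of the policy.*

*(iii) In particular, with $\epsilon:=t\alpha$ and $\epsilon':=t\beta$, every $f$ with $|f(y)|\le e^{\epsilon|y|}$ for all $y$ satisfies*

$$\sum_{n=0}^\infty r^n\,\big|E_xf(X_n)-\pi(f)\big|\le Ce^{\epsilon'|x|}\quad\text{for all }x\in\mathbb Z_+^L. \tag{13}$$

The proof did not use the interpretation of $\bar x_j$ and $z_{ij}$ as steady-state means. For completeness, we now recover it.

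Consider a stationary non-idling policy with an invariant distribution $\pi$ of finite first moment, and let $X_0$ have law $\pi$. Let $h$ be linear or quadratic. If $h$ is clipped to $[-k,k]$, its increment over one step has mean zero. That increment is dominated by $|h(X_1)-h(X_0)|=O(1+|X_0|)$. Letting $k\to\infty$ gives the familiar identity $E[h(X_1)-h(X_0)]=0$.

For linear $h$, the identity says $v(Ew(X_0))=0$. Since $d_1,\dots,d_L$ are linearly independent, (2) gives $Ew(X_0)=a$. Let $\bar x_j$ and $z_{ij}$ be the $\pi$-means of $x_j$ and $w_i(x)x_j$. They satisfy (5), and $M=E[v(w(X_0))X_0^T]$. Taking means in (3) now gives $\operatorname{tr}(Q(M+M^T+D))=0$ for every symmetric $Q$, which is (4). This yields the performance bounds of [4].

**Theorem 5** *Assume (1). For any stationary non-idling policy with a finite steady-state first moment, the mean number of parts lies between the infimum and the supremum of $\sum_j\bar x_j$ subject to (4) and (5). If the Performance LP is bounded, this applies to every stationary non-idling policy.*

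## 7 The Dependence on the Initial Condition: Why Two Exponents Are Needed

Theorems 7 and 12 of [4] state (13) with $\epsilon'=\epsilon$. The obstacle to this form is that the population of a stable line can grow by a fixed factor before it begins to fall.

Take one machine and two buffers, with $\lambda=1/7$ and $\mu_1=\mu_2=3/7$, so that the load is $2/3$. Let $u:=(2,1)^T$ and $Q:=7uu^T$. Whenever $w_1+w_2=1$, we have $u^Tv(w)=-1/7$, and so $Qv(w)=-u$. Thus (6) holds, and the Performance LP is bounded by Theorem 1. This $Q$ also attains equality in (7) at $x=e_2$, so the constant there is sharp.

Give preemptive priority to $b_1$, and start from $x=(N,0)^T$, a state reachable from the origin. Buffer $b_1$ is nonempty at times $0,\dots,N-1$, so no part leaves in the first $N$ steps. Therefore $|X_N|-N$ is binomial with parameters $N$ and $1/7$, and

$$E_xe^{\epsilon|X_N|}=e^{\epsilon N}\Big(\frac{6+e^\epsilon}{7}\Big)^N.$$

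If (13) held with $\epsilon'=\epsilon$ for $f(y)=e^{\epsilon|y|}$, then $\pi(f)$ would be finite, and the left side would be at most $\pi(f)+Ce^{\epsilon N}$. This fails for large $N$, which proves the following.

**Theorem 6** *There is a re-entrant line satisfying (1), with a bounded Performance LP, and a stationary non-idling policy, for which (13) with $\epsilon'=\epsilon$ fails for every $\epsilon>0$, $r>1$ and $C<\infty$.*

## 8 Concluding Remarks

For the class of all non-idling policies, copositivity follows from the dual constraints and the load condition alone. No policy has to be shown stable beforehand, and no instability theorem is needed.

The proof of Theorem 2 relies on the freedom to give every buffer its nominal share $a_i$ of its machine. A buffer priority rule removes this freedom, since a buffer receives nothing while one of higher priority at the same machine is occupied. The argument therefore does not settle the question, raised in [4], of whether a bounded Performance LP with auxiliary constraints implies stability.
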